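# Optimal Convergence Orders for Local Cuts in Piecewise-Linear Relaxations of Acyclic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Implication cuts strengthen a piecewise-linear relaxation through the binary variables that select its segments. We determine how accurate this approach can be, together with every generalization that attaches further quantities to single variables and convexifies one constraint at a time. We consider bounded acyclic models with subanalytic (for example, polynomial) constraints and measure the root gap for the worst normalized linear objective.

Suppose that each variable has $n$ segments and exposes $k$ real functions of its value, all chosen before the objective is known. Then the best possible guarantee is $\Theta((n+k)^{-1}k^{-3/2})$. If the breakpoints may depend on the objective, it is $\Theta(n^{-1}k^{-5/2})$. The upper bounds hold for every model in the class, with model-dependent constants and breakpoints. The lower bounds hold for one model with two products and three squares. On this model, cuts in the segment binaries have order one, even if all valid inequalities in these variables are added. Cuts in the continuous variables of the incremental method have order two. Order $5/2$ in the number of exposed quantities is attainable, and no higher order can be guaranteed.

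**Keywords:** Piecewise-Linear Relaxations, Mixed-Integer Nonlinear Programming, Cutting Planes, Multipartite Implication Polytope, Convergence Order, Kolmogorov Widths

## 1 Introduction

A piecewise-linear (PWL) relaxation with $n$ segments reproduces a smooth univariate function up to an error of order $n^{-2}$. The linear relaxation of a model built from several such pieces need not converge to the convex hull of the feasible set at all, since the pieces are convexified separately.

Braun, Burlacu, Kuen and Rolsing [6] couple the pieces through their segment binaries. The admissible selections along an expression tree form multipartite implication polytopes (MPIPs), whose inequalities give large speedups. They build on Burlacu, Gemander and Kuen [7], who showed that for a chain of bipartite relations the individual polytopes already give the convex hull in the binary space. Logarithmic encodings and adaptive discretizations are proposed in [6] as next steps. We ask how close such cuts come to the optimum of the nonlinear problem, and how much a different choice of variables could gain.

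Related questions have been studied for particular families of test functions. Fix and Agarwal [11] restrict the dual variables of continuous graphical models to finite-dimensional spaces. Bauermeister et al. [2] obtain the rate $O(n^{-1}r^{-1/2})$ for $n$ polynomial pieces of degree $r$ and submodular metric couplings on an interval. Alfonsi et al. [1] prove rates $O(n^{-1})$ and $O(n^{-2})$ for certain one-dimensional transport problems, the latter for regular marginals, and leave more general test functions open. For sparse polynomial optimization, convergence rates are given in [14], exactness is characterized in [16], and LP approximations with a feasibility tolerance are constructed in [4]. We are not aware of earlier matching bounds over all choices of test functions, or of a second-order guarantee for general acyclic constraints without a constraint qualification.

**Contribution.** For bounded acyclic subanalytic models, we determine the following optimal guarantees for cuts that involve one constraint at a time.

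| Quantities available per variable | Optimal worst-case root gap |
|---|---|
| its value and $n$ segment binaries | $\Theta(n^{-1})$ |
| in addition, the $n$ continuous incremental variables | $\Theta(n^{-2})$ |
| $k$ arbitrary functions of its value | $\Theta(k^{-5/2})$ |
| $n$ segment binaries and $k$ arbitrary functions | $\Theta((n+k)^{-1}k^{-3/2})$ |
| the same, with breakpoints chosen after the objective | $\Theta(n^{-1}k^{-5/2})$ |

The functions are always fixed before the objective. Each upper bound holds for every model, with suitable breakpoints and a constant depending on the model. All lower bounds hold for one model with eight variables, under objectives that have a curve of optimal solutions. The first and last lower bounds survive the addition of all valid inequalities in the segment binaries, and hence of MPIP inequalities with any number of implying sets. We also give an example in which branching does not make up for the lost order.

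The upper bounds rest on a regularity theorem: every model in the class has exact Lagrange multipliers with Lipschitz derivatives, after finitely many changes of variable that do not depend on the objective. Its proof combines resolution of singularities [5] with Ilmanen's insertion lemma. We prove the latter by convex envelopes, as in [10]. Bernard [3] obtained such regularity for subsolutions of Hamilton–Jacobi equations.

The exponent $5/2$ comes from the theory of Kolmogorov widths, developed by Ismagilov, Gluskin, Maiorov and Kashin, among others [13, 17]. The projection argument in Lemma 2 and the dyadic allocation in Lemma 5 adapt standard techniques from that theory.

**Structure of the Paper.** Section 2 defines the relaxations. Section 3 proves the lower bounds and Section 4 the upper bounds. Section 5 concludes, and Appendix A contains the proof of the regularity theorem.

## 2 Local Cuts and their Connection to Implication Polytopes

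We first specify the models and then the quantities on which a cut may act.

### 2.1 Acyclic Models

A *model* has finitely many variables $\chi_v\in I_v$, $v\in V$, where each $I_v$ is a compact interval of positive length. It has finitely many constraints
$$(\chi_v)_{v\in V_e}\in R_e,\qquad e\in E,$$
where $R_e\subseteq\prod_{v\in V_e}I_v$ is compact and subanalytic. The feasible set $X$ is assumed to be nonempty. Admissible constraints include all compact semialgebraic sets, and thus products, square roots and bounded integrality conditions. They also include graphs of functions that are analytic near a compact box.

The model is *acyclic* if the bipartite graph joining each $e$ to the variables in $V_e$ is a forest. An expression tree in which no variable occurs twice gives an acyclic model.

### 2.2 Interfaces and the Local Relaxation

**Definition 1.** An *$(n,k)$-interface* specifies for each variable $v$:

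- a partition of $I_v$ into at most $n$ intervals, called *segments*, with one-hot indicator vector $\mathbf x^v(t)$;
- at most $k$ bounded functions $\psi^v_1,\psi^v_2,\dots$ on $I_v$, called *features*, where $\psi^v_1(t)=t$.

Write $\mathbf u^v=(\mathbf x^v,\boldsymbol\psi^v)$. The *local relaxation* $L$ consists of all $(\bar{\mathbf u}^v)_{v\in V}$ with
$$\bar{\mathbf u}^v\in\overline{\operatorname{conv}}\,\mathbf u^v(I_v),\qquad
(\bar{\mathbf u}^v)_{v\in V_e}\in\overline{\operatorname{conv}}\,\{(\mathbf u^v(\chi_v))_{v\in V_e}:\boldsymbol\chi\in R_e\}$$
for all $v$ and $e$. With $\bar\chi_v$ denoting the coordinate of the first feature, we set
$$\operatorname{gap}(\mathbf w)=\min_X\mathbf w^\top\boldsymbol\chi-\min_L\mathbf w^\top\bar{\boldsymbol\chi}.$$

Objectives are normalized by $\mathbf w\in W:=[-1,1]^V$. The *breakpoints* of $v$ are the at most $n-1$ segment endpoints in the interior of $I_v$.

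Thus $L$ satisfies every linear inequality in the interface that is valid for a single constraint. It is at least as tight as any collection of linear relaxations of the individual constraints that share only the interface, however many private auxiliary variables they use.

**Example 1.** For $k=1$, the constraints share values and segment binaries. Then $L$ satisfies the MPIP inequalities of each constraint, including corner and stripe inequalities. The binaries of the incremental method are an affine image of the one-hot vector and give the same relaxation.

**Example 2.** Let $\eta_0<\dots<\eta_n$ be the segment endpoints and let $\operatorname{clip}(y)=\min\{1,\max\{0,y\}\}$. The continuous variables of the incremental method [15] are
$$\delta_j(t)=\operatorname{clip}\Big(\frac{t-\eta_{j-1}}{\eta_j-\eta_{j-1}}\Big),\qquad j\in[n].$$
Taking $t,\delta_1,\dots,\delta_n$ as features gives the *incremental interface*. It requires no quantities beyond those of the incremental formulation of each variable.

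## 3 Lower Bounds for a Chain of Two Products

We exhibit a model in which two groups of constraints can agree on an interface while assigning different costs to the variable that they share.

### 3.1 The Model

A flow passes two splitters with proportions $q_1$ and $q_2$. All eight variables lie in $[0,1]$, and the constraints are
$$\xi_2=q_1\xi_1,\qquad \xi_3=q_2\xi_2,\qquad z_i=\xi_i^2\quad(i=1,2,3).\tag{1}$$
This model is acyclic. For $c\in(0,1)$, we minimize
$$F_c=(z_1-z_2+z_3)-2c(\xi_1-\xi_2+\xi_3)+c^2.$$
Up to its constant term, $F_c/2$ is a normalized objective. On the feasible set,
$$F_c=(\xi_1-c)^2-(\xi_2-c)^2+(\xi_3-c)^2\ge0,$$
because $\xi_3\le\xi_2\le\xi_1$. The value zero is attained along the curve
$$\xi_1=\max\{t,c\},\quad \xi_2=t,\quad \xi_3=\min\{t,c\},\quad q_1=\min\{1,t/c\},\quad q_2=\min\{1,c/t\},\tag{2}$$
with $z_i=\xi_i^2$ and $t\in(0,1)$. Every coordinate is monotone in $t$.

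Put $g_c(t)=\max\{0,t-c\}^2$. A *functional* is a finite sum $\omega(f)=\sum_t\omega_tf(t)$ over points of $(0,1)$. Its norm is $\|\omega\|=\sum_t|\omega_t|$.

**Lemma 1.** *Suppose that $\|\omega\|\le1$ and that $\omega$ annihilates all segment indicators and features of $\xi_2$. Then $L$ contains a point with objective value $-2\omega(g_c)$.*

*If $\omega$ also annihilates the segment indicators of $\xi_1,q_1,z_1$ along (2), this point satisfies every linear inequality in the segment binaries that is valid for the whole model.*

*Proof.* The indicators sum to one, so $\omega(1)=0$. The positive and negative parts of $2\omega$ therefore have equal mass, at most one. Adding the same point mass to both gives finitely supported probability measures with $\nu-\mu=2\omega$.

Assign to $\xi_1,q_1,z_1$ the $\mu$-averages of their interface vectors along (2), and to the other variables the $\nu$-averages. For $\xi_2$, the two averages coincide. Hence the constraints $\xi_2=q_1\xi_1$ and $z_1=\xi_1^2$ receive a $\mu$-average of feasible points, and the other constraints receive a $\nu$-average. The point lies in $L$, and its value is
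$$\mu(g_c)+\nu\big(-(t-c)^2+(\min\{t,c\}-c)^2\big)=\mu(g_c)-\nu(g_c)=-2\omega(g_c).$$
Under the additional assumption, the entire vector of binaries is a $\nu$-average of feasible selections. □

The proof shows that only the link through $\xi_2$ matters. Constraints within either of the two groups may share arbitrary further variables.

### 3.2 The Root Gap

Divide an interval $[a,a+12kd]\subseteq[0,1]$ into $4k$ *blocks* of length $3d$. Block $i$ starts at $b_i=a+3(i-1)d$, and we put $c_i=b_i+d$. Fix $h>0$. A *shift* is a number $\tau$ with $0<\tau<\tau+h<d/2$. It defines three *probes* in block $i$, namely
$$[b_i+jd+\tau,\ b_i+jd+\tau+h],\qquad j=0,1,2.$$
Let $\Delta_jf$ be the increment of $f$ across probe $j$, and define
$$\omega_i(f)=\tfrac18(\Delta_0f-2\Delta_1f+\Delta_2f).$$

This functional has norm one. It annihilates polynomials of degree at most two, as well as every function that is constant on each probe. Since $g_{c_i}$ is such a polynomial on every other block, direct evaluation gives
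$$\omega_i(g_{c_i})=\frac{h(2d-2\tau-h)}8\ge\frac{dh}8,\qquad \omega_j(g_{c_i})=0\quad(j\ne i).\tag{3}$$

**Lemma 2.** *Let $B\subseteq[4k]$, fix a shift for each block in $B$, and let $\psi_1,\dots,\psi_k$ be arbitrary functions. Call $i\in B$ good if some linear combination $\omega$ of the $\omega_j$, $j\in B$, annihilates all $\psi_l$ and satisfies*
$$\|\omega\|\le1,\qquad 2\omega(g_{c_i})\ge\frac{dh}{12\sqrt k}.$$
*Then fewer than $2k$ indices fail to be good.*

*Proof.* Let $P$ be the orthogonal projection onto
$$\Big\{\mathbf y\in\mathbb R^B:\sum_jy_j\omega_j(\psi_l)=0\text{ for all }l\in[k]\Big\}.$$
This space has codimension at most $k$, so $\sum_i(1-P_{ii})\le k$. Thus $P_{ii}\ge1/2$ with fewer than $2k$ exceptions. For such an index, $\mathbf y=P\mathbf e_i$ satisfies $y_i=\|\mathbf y\|_2^2\ge1/2$, and hence
$$\frac{y_i}{\|\mathbf y\|_1}\ge\frac{\|\mathbf y\|_2}{\sqrt{4k}}\ge\frac1{\sqrt{8k}}.$$
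Take $\omega=\sum_jy_j\omega_j/\|\mathbf y\|_1$, and use (3) and $4\sqrt8<12$. □

**Theorem 1.** *The following hold for model (1) and all $n,k\ge1$.*

*(a) For every $(n,k)$-interface, some $F_c$ has gap at least $10^{-5}(n+k)^{-1}k^{-3/2}$.*

*(b) For every choice of $k$ features per variable, some $F_c$ has gap at least $10^{-5}n^{-1}k^{-5/2}$ for all choices of at most $n$ segments per variable. This remains true after adding all linear inequalities in the segment binaries that are valid for the whole model.*

*(c) Suppose that $\xi_2$ has at most $n$ segments, and that its features span a space of dimension at most $r$ on each of them. Then some $F_c$ has gap at least $10^{-5}n^{-2}r^{-5/2}$.*

*Proof.* (a) Take $a=0$, $d=1/(12k)$ and $h=1/(24(n+k))$. Let $B$ consist of the blocks whose interior contains at most $n/(2k)$ breakpoints of $\xi_2$. Then $|B|\ge2k$.

In such a block, reduce the breakpoints modulo $d$. Their residues miss an open subinterval of $(0,d/2)$ of length at least
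$$\frac{d/2}{1+n/(2k)}=\frac1{12(n+2k)}>h.$$
Hence there is a shift whose probes contain no breakpoint. With these shifts, every $\omega_j$, $j\in B$, annihilates the segment indicators. Lemma 2, applied to the features of $\xi_2$, supplies a good index. By Lemma 1, the corresponding gap is at least
$$\frac{dh}{12\sqrt k}=\frac1{3456\,(n+k)k^{3/2}}.$$

(b) Take $a=0$, $d=1/(12k)$ and $h=d/(33n)$. Consider the $8n$ shifts $(2s-1)h$, $s\in[8n]$. Probes of different shifts are disjoint. For each shift, apply Lemma 2 to the features of $\xi_2$, using that shift in all $4k$ blocks. More than half of the indices are good each time. Therefore some index $i$ is good for more than $4n$ shifts. Fix $c=c_i$, which does not depend on the segments.

Now let the segments be arbitrary. Since (2) is monotone in every coordinate, the indicators of $\xi_2,\xi_1,q_1,z_1$ jump at no more than $4(n-1)$ values of $t$ in total. Each such value meets the probes of at most one shift. Some shift for which $i$ is good therefore avoids all of them. Both parts of Lemma 1 apply and give the gap
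$$\frac{dh}{12\sqrt k}=\frac1{57024\,nk^{5/2}}.$$

(c) Some segment of $\xi_2$ has length at least $1/n$. Run the construction there with $r$ in place of $k$, with $d=1/(12rn)$, $h=d/4$ and shift $d/8$. Apply Lemma 2 to $r$ functions spanning the restricted features. Lemma 1 gives the gap $1/(6912\,n^2r^{5/2})$. □

For $k=1$, part (b) shows that neither more implying sets nor adaptive breakpoints raise the worst-case order of cuts in the segment binaries above one. Part (c) limits the incremental interface, and piecewise polynomial features of any fixed degree, to order two.

Part (a) also applies to logarithmic encodings. Suppose that the constraints share only the value of $\xi_2$ and $b$ code bits determined by this value. This is a $(1,b+1)$-interface. The worst-case gap of local cuts is therefore $\Omega(b^{-5/2})$, although the bits can distinguish $2^b$ segments.

### 3.3 The Effect of Branching

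Take $m$ independent copies of
$$\xi_2=q_1\xi_1,\qquad z_1=\xi_1^2,\qquad z_2=\xi_2^2$$
with all variables in $[0,1]$, and minimize the sum of the terms $z_1-z_2$. The optimum is zero. Fix an $(n,1)$-interface. Let $\mathbf y$ collect all segment binaries and all values except those of the variables $z_2$.

An *$\varepsilon$-certificate with $S$ leaves* consists of convex sets $K_1,\dots,K_S$ that cover the $\mathbf y$-vectors of all feasible points, such that the objective is at least $-\varepsilon$ on each $L\cap\{\mathbf y\in K_s\}$. This permits arbitrary branching disjunctions in $\mathbf y$, and arbitrary cuts in $\mathbf y$ that are valid at their node. The following midpoint argument is in the spirit of hiding sets [12].

**Proposition 1.** *For $\varepsilon>0$, every $\varepsilon$-certificate has at least $m!/(32n\varepsilon)^m$ leaves. For $\varepsilon=m/n^2$, this is at least $(n/(32\mathrm e))^m$.*

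*Proof.* Put $h=1/(8n)$. In copy $i$, mark $0$, $1$, the breakpoints of $\xi_2$ and the square roots of the breakpoints of $z_2$. The set $T_i\subset[0,1]$ of points farther than $h$ from all marks has measure at least $1/2$. Associate with $\mathbf t\in\prod_iT_i$ the feasible point with $\xi_1=\xi_2=t_i$ and $q_1=1$ in copy $i$.

Suppose that the points of $\mathbf t$ and $\mathbf t'$ are covered by the same $K_s$, and take their midpoint. In each constraint $z_2=\xi_2^2$, average instead over the arguments $\min\{t_i,t_i'\}-h$ and $\max\{t_i,t_i'\}+h$. This leaves $\mathbf y$ unchanged, keeps the point in $L$, and raises $z_2$ by $h|t_i-t_i'|+h^2$. Hence $\|\mathbf t-\mathbf t'\|_1\le\varepsilon/h$.

The parameters covered by one leaf thus lie in an $\ell_1$-ball of volume $(16n\varepsilon)^m/m!$. The total volume to be covered is at least $2^{-m}$. □

With equidistant breakpoints, enumerating the segments of the variables $\xi_2$ reaches the accuracy $m/n^2$ with $n^m$ leaves, using only $\xi_2\le\xi_1$ for each product. For fixed $m$, cuts in $\mathbf y$ therefore save at most a constant factor over enumeration.

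In the incremental interface with the same breakpoints, one cut per copy suffices:
$$\sum_{j=1}^n(\eta_j^2-\eta_{j-1}^2)\big(\delta_j(\xi_2)-\delta_j(\xi_1)\big)\le0.$$
It compares the PWL interpolants of $\xi_2^2$ and $\xi_1^2$. These exceed the squares by at most $1/(4n^2)$, so the root gap is at most $m/(4n^2)$.

## 4 Matching Upper Bounds for General Acyclic Models

We now show that model (1) is a worst case. Throughout, $C$ denotes constants that may depend on the model, but not on $\mathbf w$, $n$ or $k$. Distances between functions refer to the supremum norm.

### 4.1 Regular Multipliers

*Definable* means definable in the o-minimal structure $\mathbb R_{\mathrm{an}}$. We use the following standard facts [9]. A compact set is definable if and only if it is subanalytic, and first-order constructions preserve definability. Moreover, let $(f_{\mathbf w})$ be a definable family of functions on $[0,1]$ and fix $r$. After removing a uniformly bounded number of points, each $f_{\mathbf w}$ is $C^r$ on every remaining interval, and its derivatives up to order $r$ are monotone there.

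**Definition 2.** A *root coordinate* on an interval $I$ is a function
$$\sigma(t)=\operatorname{clip}\Big(\frac{t-t_0}{t_1-t_0}\Big)^{1/\ell}$$
with distinct $t_0,t_1\in I$ and a positive integer $\ell$. A family $(\lambda_{\mathbf w})_{\mathbf w\in W}$ of functions on $I$ is *regular* if it is a finite sum of terms $\Lambda_{\mathbf w}\circ\sigma$ such that:

- $\sigma$ is a root coordinate independent of $\mathbf w$;
- $(\Lambda_{\mathbf w})$ is a definable family of $C^1$ functions on $[0,1]$;
- $\Lambda_{\mathbf w}$, $\Lambda_{\mathbf w}'$ and the Lipschitz constant of $\Lambda_{\mathbf w}'$ are uniformly bounded.

We usually omit the index $\mathbf w$.

**Theorem 2.** *Every acyclic model has regular families $\lambda_{e,v}$ on $I_v$, for $e\in E$ and $v\in V_e$, such that for all $\mathbf w\in W$*
$$\min_X\mathbf w^\top\boldsymbol\chi=\sum_{e}\min_{R_e}\sum_{v\in V_e}\lambda_{e,v}(\chi_v)+\sum_v\min_{t\in I_v}\Big(w_vt-\sum_{e:\,v\in V_e}\lambda_{e,v}(t)\Big).\tag{4}$$

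*Proof.* See Appendix A. □

**Lemma 3.** *If each $\lambda_{e,v}$ is within $\epsilon_{e,v}$ of some function $\mathbf a_{e,v}^\top\mathbf u^v$, then $\operatorname{gap}(\mathbf w)\le2\sum_{e,v}\epsilon_{e,v}$.*

*Proof.* Let $\theta_e$ and $\theta_v$ be the minima on the right of (4). The inequalities
$$\sum_{v\in V_e}\mathbf a_{e,v}^\top\bar{\mathbf u}^v\ge\theta_e-\sum_{v\in V_e}\epsilon_{e,v},\qquad
w_v\bar\chi_v-\sum_{e}\mathbf a_{e,v}^\top\bar{\mathbf u}^v\ge\theta_v-\sum_e\epsilon_{e,v}\tag{5}$$
are valid for constraint $e$ and variable $v$, respectively, and hence for $L$. Add them all. □

It remains to approximate a fixed number of terms $\Lambda\circ\sigma$. We treat them separately. Pooling their breakpoints and features increases $n$ and $k$ only by a constant factor.

For example, $\Lambda$ is within $C/n$ of a step function on $n$ equal parts of $[0,1]$. Since $\sigma$ is monotone, their preimages are intervals. This gives a gap of $O(1/n)$ with $k=1$. The constraint inequalities in (5) then contain only binaries, so cuts in the binary space attain order one.

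### 4.2 Cuts in the Incremental Variables

**Theorem 3.** *For every acyclic model and every $n$, there is a choice of at most $n$ segments per variable for which the incremental interface satisfies $\operatorname{gap}(\mathbf w)\le Cn^{-2}$ for all $\mathbf w\in W$.*

*Proof.* Consider one term, and put $y=(t-t_0)/(t_1-t_0)$. The term equals $f(y)=\Lambda(y^{1/\ell})$ for $y\in[0,1]$ and is constant on either side. On $(0,1]$, the derivative $f'$ is locally Lipschitz, with $|f''(y)|\le Cy^{1/\ell-2}$ almost everywhere.

Interpolate $f$ linearly at the points $y_j=(j/n)^{2\ell}$. On $[0,y_1]$, the error is at most $Cy_1^{1/\ell}=Cn^{-2}$. For $j\ge1$, we have $y_{j+1}-y_j\le4^\ell y_j/j$. The error on $[y_j,y_{j+1}]$ is therefore at most
$$Cy_j^{1/\ell-2}(y_j/j)^2=Cn^{-2}.$$
The interpolant, extended by constants, is an affine function of the incremental variables of any refinement of this mesh. Apply Lemma 3 and rescale $n$ by a constant. Bounded values of $n$ are covered by enlarging $C$. □

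**Example 3.** Equidistant breakpoints do not suffice in general. Consider $\xi=\chi_1^2$ and $\xi=\chi_2^2$ on $[0,1]^3$ with objective $\chi_1-\chi_2$, whose optimum is zero. In the first constraint, average over $\xi=0$ and $\xi=1/(2n)$. In the second, take $\xi=1/(4n)$. With $n$ equal segments, both choices give the same incremental interface vector for $\xi$. The gap is thus at least $(1/2-1/\sqrt8)\,n^{-1/2}$.

### 4.3 Cuts in General Interfaces

By Theorem 1(c), an order above two requires an unbounded number of independent features on some segment. We obtain it by letting many distant intervals share the same features. The following lemma is classical, see [17]. We include a proof using the polynomial construction of [8].

**Lemma 4.** *Let $f_1,\dots,f_M$ be functions bounded by one, of which at most one is nonzero at any point. For every real $D>0$, their span has a subspace of dimension at most $D$ that is within $6\sqrt M/D$ of each $f_i$.*

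*Proof.* If $D\ge M$, take the whole span. If $D\le4\sqrt M$, take the zero space. Otherwise, choose a prime $p$ with $\sqrt D/2\le p\le\sqrt D$. Since $p^4\ge M$, we can assign distinct polynomials $Q_i$ of degree at most three over $\mathbb F_p$ to the functions. Take the span of the $p^2$ functions
$$H_{x,y}=\sum_{i:\,Q_i(x)=y}f_i,\qquad x,y\in\mathbb F_p.$$
Two of the polynomials agree in at most three points. Hence $p^{-1}\sum_xH_{x,Q_i(x)}$ differs from $f_i$ by at most $3/p\le6\sqrt M/D$. □

**Lemma 5.** *Let $\rho\in\{1,2\}$, and let $(f_{\mathbf w})$ be a definable family on $[0,1]$ whose derivatives of order $\rho-1$ are uniformly Lipschitz. For all $n,k\ge1$, there is a space $G$ of piecewise polynomials with $\dim G\le Ck$ and the following property. Each $f_{\mathbf w}$ is within*
$$Cn^{-1}k^{-\rho-1/2}$$
*of the sum of an element of $G$ and a step function with at most $Cn$ pieces. For $n=1$, the step function can be omitted. Here $C$ depends only on the family.*

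*Proof.* **Step 1: Derivative bounds.** For $f=f_{\mathbf w}$, choose a set $Z\supseteq\{0,1\}$ of bounded size such that, between its points, the derivatives up to order $\rho+5$ exist and are monotone. Outside $Z$, we have $|f^{(\rho)}|\le C$.

If $g'$ is monotone on $[s-d,s+d]$, then $g'(s)$ lies between the slopes of the two chords ending at $s$. Thus $|g'(s)|\le2\max_{[s-d,s+d]}|g|/d$. Five applications with $d=\operatorname{dist}(s,Z)/2$ give
$$|f^{(\rho+5)}(s)|\le C\operatorname{dist}(s,Z)^{-5}.$$

**Step 2: Dyadic expansion.** At level $j$, partition $[0,1]$ into intervals $J$ of length $2^{-j}$, half-open except for the last. Put $d_J=1+2^j\operatorname{dist}(J,Z)$. There is a polynomial $p_J$ of degree at most six with
$$|f-p_J|\le C2^{-\rho j}d_J^{-5}\quad\text{on }J.$$
Indeed, take a Taylor polynomial of degree $\rho-1$ if $d_J\le2$, and of degree $\rho+4$ otherwise.

The parent $J'$ of $J$ satisfies $d_J\le2d_{J'}$. Hence $p_J-p_{J'}$ obeys the same bound on $J$. By equivalence of norms, so do its coefficients in the basis
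$$\phi_{J,r}(s)=\big(2^j(s-\inf J)\big)^r\,\mathbf 1_J(s),\qquad r=0,\dots,6.$$
Choose $j_0$ with $k\le2^{j_0}<2k$. Telescoping gives a uniformly convergent expansion
$$f=f_0+\sum_{j>j_0}\sum_{J,r}\alpha_{J,r}\phi_{J,r},\qquad|\alpha_{J,r}|\le C2^{-\rho j}d_J^{-5}.$$
Here $f_0$ lies in the space $G_0$ of piecewise polynomials of degree at most six at level $j_0$, and $\dim G_0\le14k$.

For integers $a,b\ge1$, say that $J$ has *class* $(a,b)$ if $j=j_0+a$ and $2^{b-1}\le d_J<2^b$. Each class has at most $C2^b$ members.

**Step 3: Approximation of each class.** Put
$$N_{a,b}=\lfloor n2^{-a/8-2b}\rfloor,\qquad D_{a,b}=k2^{-a/8-b}.$$
For every interval $J$ of level $j=j_0+a$, regardless of its class, subtract from $\phi_{J,r}$ the step function that samples it on $N_{a,b}$ equal parts of $J$. If $N_{a,b}=0$, subtract nothing. The remainder is bounded by
$$\frac{12}{N_{a,b}+1}\le\frac{12\cdot2^{a/8+2b}}n.$$

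For fixed $(a,b,r)$, these $2^j$ remainders live on disjoint intervals and do not depend on $\mathbf w$. Apply Lemma 4 to them, after scaling, with $D=D_{a,b}$. Let $G$ be the sum of $G_0$ and all resulting spaces. Then $\dim G\le14k+7\sum_{a,b}D_{a,b}\le Ck$.

In the expansion of $f$, replace each $\phi_{J,r}$ by its step function plus the approximation of its remainder, using the parameters of the class of $J$. The total number of jumps is at most $\sum_{a,b}C2^bN_{a,b}\le Cn$. For $n=1$, all step functions vanish. Class $(a,b)$ contributes an error of at most
$$C\,2^b\cdot2^{-\rho j-5b}\cdot\frac{2^{a/8+2b}}n\cdot\frac{2^{j/2}}{D_{a,b}}
=\frac C{nk}\,2^{-(\rho-1/2)j+a/4-b}
\le\frac{C\,2^{-a/4-b}}{nk^{\rho+1/2}}.$$
Summing over $a$ and $b$ proves the claim. □

**Theorem 4.** *The following hold for every acyclic model and all $n,k\ge1$.*

*(a) Some $(n,k)$-interface satisfies $\operatorname{gap}(\mathbf w)\le C(n+k)^{-1}k^{-3/2}$ for all $\mathbf w\in W$.*

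*(b) There is a choice of at most $k$ features per variable such that, for each $\mathbf w\in W$, some choice of at most $n$ segments per variable gives $\operatorname{gap}(\mathbf w)\le Cn^{-1}k^{-5/2}$.*

*Proof.* If $k$ is below a constant, both claims follow from the $O(1/n)$ bound in Section 4.1. Otherwise, it suffices to use $O(k)$ features and to rescale $k$.

For each term $\Lambda\circ\sigma$, apply Lemma 5 to $\Lambda$ with $\rho=2$, and compose a basis of $G$ with $\sigma$ to obtain features. By Lemma 3, the gap is $O(n^{-1}k^{-5/2})$ with $O(n)$ segments that depend on $\mathbf w$. The case $n=1$ of Lemma 5 gives $O(k^{-5/2})$ with a single segment, which covers bounded values of $n$ when we rescale $n$. This proves (b), and it proves (a) whenever $n=O(k)$.

For larger $n$, apply Lemma 5 to $\Lambda'$ with $\rho=1$ and without a step function. We obtain $g\in G$ with $|\Lambda'-g|\le Ck^{-3/2}$. As features, take antiderivatives of a basis of $G$, composed with $\sigma$. The remainder $\Lambda(s)-\int_0^sg$ is Lipschitz with constant $Ck^{-3/2}$. It is therefore within $Cn^{-1}k^{-3/2}$ of a step function on $n$ equal parts of $[0,1]$. Their preimages under $\sigma$ do not depend on $\mathbf w$, and Lemma 3 completes the proof of (a). □

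Theorems 1, 3 and 4 establish all entries of the table in Section 1.

## 5 Conclusion

On bounded acyclic subanalytic models, the worst-case accuracy of local cuts is determined by the quantities that the constraints share. Segment binaries give order one, and neither larger implication polytopes nor adaptive breakpoints change this. The continuous incremental variables give order two on suitably graded meshes, which is the order of PWL interpolation itself. With arbitrary features fixed before the objective, the optimal order is $5/2$.

These results concern the strength of relaxations. They do not bound the cost of finding the meshes or of separating the cuts, and particular objectives may converge faster. An implementation of cuts in the incremental variables is a natural next step. It also remains to quantify how the constants grow with the depth of an expression tree, and to treat constraints that share several variables.

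## A Proof of Theorem 2

We use two results from [5, Theorem 0.1 and Corollary 4.9].

- **Uniformization.** A compact subanalytic set is the image of a compact real analytic manifold under an analytic map.
- **Normal crossings.** Let $H$ be analytic on a real analytic manifold and not identically zero on any component. Then there is a proper surjective analytic map from another analytic manifold under which $H$ pulls back, locally, to a monomial in the coordinates times a nonvanishing analytic function.

We also need an elementary criterion for concavity.

**Lemma 6.** *Let $g$ be a real lower semicontinuous function on an open interval. Suppose that at every point, some affine function agrees with $g$ and majorizes it nearby. Then $g$ is concave.*

*Proof.* Otherwise, after subtracting a chord, $g$ vanishes at the ends of some compact interval and has a negative minimum on it. At the largest minimizer, the touching affine function has a local minimum and is thus constant. This gives further minimizers to the right, a contradiction. □

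The next lemma shows that value functions are uniformly semiconcave in a root coordinate.

**Lemma 7.** *Let $Y$ be a compact subanalytic subset of a box, let $\pi$ be a coordinate, and let $t_0\in\mathbb R$. There are $\eta\in(0,1]$ and $\ell_0\ge1$ with the following property. For all $t_1$ with $0<|t_1-t_0|\le\eta$, all integers $\ell\ge\ell_0$ and all $A>0$, there is a $K>0$ such that*
$$g(s)=\min\{F(y):y\in Y,\ \pi(y)=t_0+(t_1-t_0)s^\ell\}$$
*is either identically $+\infty$ on $(0,1)$, or finite with $g(s)-Ks^2$ concave on $(0,1)$. This holds for every $C^1$ function $F$ on the box whose gradient is bounded by $A$ and $A$-Lipschitz.*

*Proof.* Uniformize $Y$, discard the components on which $\pi-t_0$ vanishes identically, and bring $\pi-t_0$ into normal crossings. Near each zero, the absolute value of the nonvanishing factor can be absorbed into a coordinate with positive exponent. By compactness, finitely many coordinate cubes cover a neighborhood of the zero set, and $|\pi-t_0|$ is bounded away from zero outside them. We thus obtain finitely many analytic maps $\varphi$ into $Y$, each defined near a compact cube, with
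$$\pi(\varphi(\boldsymbol\tau))=t_0\pm\boldsymbol\tau^{\mathbf a},\qquad\mathbf a\ne0.$$
For some $\eta\in(0,1]$, the images of the cubes cover $\{y\in Y:0<|\pi(y)-t_0|\le\eta\}$. Let $\ell_0$ be at least twice every degree $|\mathbf a|$ that occurs.

Suppose that $g(s_0)$ is finite, with minimizer $\varphi(\boldsymbol\tau)$. Among the indices with $a_i>0$, choose one for which $|\tau_i|$ is smallest. Then $|\tau_i|^{|\mathbf a|}\le|\boldsymbol\tau^{\mathbf a}|\le s_0^\ell$, and therefore $|\tau_i|\le s_0^2$. For $s$ near $s_0$, replace this coordinate by
$$\tau_i(s)=\tau_i\,(s/s_0)^{\ell/a_i}$$
and keep the others fixed. The point $y(s)=\varphi(\boldsymbol\tau(s))$ is feasible for $g(s)$. Furthermore,
$$|\tau_i'(s_0)|\le\ell,\qquad|\tau_i''(s_0)|\le\ell^2.$$
Hence $y'(s_0)$ and $y''(s_0)$ are bounded independently of $s_0$ and $F$. The assumptions on $\nabla F$ now give a slope $\beta$ such that, near $s_0$,
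$$g(s)\le F(y(s))\le g(s_0)+\beta(s-s_0)+K(s-s_0)^2,$$
with $K$ independent of $s_0$ and $F$.

In particular, the set on which $g$ is finite is open. By compactness of $Y$, it is also closed in $(0,1)$, and $g$ is lower semicontinuous. The set is therefore empty or all of $(0,1)$. In the latter case, apply Lemma 6 to $g(s)-Ks^2$. □

**Lemma 8.** *For $i=1,2$, let $Y_i$ be compact and subanalytic, with a coordinate $\pi_i$ taking values in a compact interval $I$ of positive length. Let $F_i$ be a sum of regular families, each evaluated at one coordinate of $Y_i$. Suppose that*
$$\theta=\min\{F_1(y_1)+F_2(y_2):y_i\in Y_i,\ \pi_1(y_1)=\pi_2(y_2)\}$$
*is finite. Then there is a regular family $\lambda$ on $I$ with*
$$\min_{Y_1}(F_1-\lambda\circ\pi_1)+\min_{Y_2}(F_2+\lambda\circ\pi_2)=\theta\qquad\text{for all }\mathbf w\in W.$$

*Proof.* **Value functions.** Append to $Y_i$ the root coordinates that occur in $F_i$. The sets remain compact, subanalytic and independent of $\mathbf w$. Each $F_i$ is now a function on a box whose gradient is uniformly bounded and uniformly Lipschitz.

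Let $M$ bound $|F_1|$ and $|F_2-\theta|$ for all $\mathbf w$. Let $V_1(t)$ and $V_2(t)$ be the minima of $F_1$ and $F_2-\theta$ over the fibers $\pi_1=t$ and $\pi_2=t$, with the value $M$ on an empty fiber. These functions are lower semicontinuous, take values in $[-M,M]$, and satisfy $-V_2\le V_1$.

For each $t_0\in I$, choose $\eta(t_0)$ and $\ell(t_0)$ for which Lemma 7 applies to both sets. By Cousin's lemma, $I$ has a finite tagged partition subordinate to $\eta(\cdot)$. Splitting at the tags gives closed pieces with endpoints $t_0,t_1$ satisfying $0<|t_1-t_0|\le\eta(t_0)$. These pieces do not depend on $\mathbf w$.

On one piece, put $g_i(s)=V_i(t_0+(t_1-t_0)s^\ell)$. For a uniform $K$, both functions $g_i-Ks^2$ are concave on $(0,1)$. By lower semicontinuity, their endpoint values do not exceed their one-sided limits. They are thus concave on $[0,1]$.

**Insertion.** Let $\Gamma$ be the convex envelope of $g_1+Ks^2$ on $[0,1]$, and put $\Lambda=\Gamma-Ks^2$. Since $-g_2+Ks^2$ is a convex minorant of $g_1+Ks^2$, we have
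$$-g_2\le\Lambda\le g_1.$$
As the envelope of a bounded lower semicontinuous function on a compact interval, $\Gamma$ is continuous. It agrees with that function at both endpoints, and it is affine near every point at which it lies strictly below it.

We claim that $\Lambda-Ks^2$ is concave. At an interior point with $\Lambda=g_1$, a supporting line of $g_1-Ks^2$ touches it from above. Near every other interior point, $\Gamma$ is affine, so $\Lambda-Ks^2=\Gamma-2Ks^2$ is a concave quadratic. Lemma 6 proves the claim.

Since $\Lambda+Ks^2$ is convex and $\Lambda-Ks^2$ is concave, $\Lambda$ is $C^1$ with a $2K$-Lipschitz derivative. Together with $|\Lambda|\le M$, this gives $|\Lambda'|\le2M+2K$. Fiberwise minima and convex envelopes are first-order constructions, so the family $\Lambda$ is definable.

**Gluing.** On each piece $J$, define $\lambda=\Lambda_J\circ\sigma_J$, where $\sigma_J$ is the root coordinate of that piece. At a common endpoint, both definitions equal $V_1$, so $\lambda$ is continuous. Each $\Lambda_J\circ\sigma_J$ is constant on either side of $J$. Hence $\lambda$ differs from $\sum_J\Lambda_J\circ\sigma_J$ by a constant, which is bounded and definable in $\mathbf w$. Absorbing it into one term shows that $\lambda$ is regular.

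Finally, $-V_2\le\lambda\le V_1$ gives $F_1-\lambda\circ\pi_1\ge0$ and $F_2+\lambda\circ\pi_2\ge\theta$. A pair attaining $\theta$ shows that the two minima sum to exactly $\theta$. □

*Proof of Theorem 2.* Give every node of the incidence forest its own variables. A node $v$ has domain $I_v$ and the regular cost $w_vt$. A node $e$ has domain $R_e$ and cost zero. Each edge requires two copies of a variable to be equal. The minimum total cost is then $\min_X\mathbf w^\top\boldsymbol\chi$.

Delete the edges one at a time. Deleting $(e,v)$ splits its current component into two parts. Their feasible sets are compact, subanalytic and independent of $\mathbf w$, and they contain a matching pair because $X\ne\emptyset$. Apply Lemma 8, taking the part that contains $v$ as $Y_1$. Subtract the resulting family $\lambda_{e,v}$ from the cost of $v$ and add it to the cost of $e$.

After each step, all costs are still sums of regular families in single coordinates, and the sum of the minima over all components is unchanged. Once no edge is left, this sum is the right-hand side of (4). □
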